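# Robust Output Regulation under Bounded Nonlinearities: Solvability and the Price of Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider square linear plants without a zero at the origin, with matrices in a box, perturbed by an unknown bounded Lipschitz function of the state. We ask which part of the regulation error no causal controller can remove. Every positive precision is attainable if and only if all plants in the box are minimum phase. If the order exceeds twice the number of inputs, exact regulation with a bounded input is attainable if and only if, in addition, all plants have relative degree one. For single-input plants of order at most two, minimum phase suffices. The negative results hold for smooth nonlinearities of arbitrarily small amplitude, even under full state measurement. For a known minimum-phase plant of relative degree $r\ge3$, or $r=2$ with a zero, the best error at large input amplitude $U$ has order $U^{-1/(r-1)}$. For a known single-input minimum-phase plant of order at least three, the best error at small sampling period $h$ has order $h$.

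## 1. Introduction

Integral action rejects constant disturbances, but real plants also contain state-dependent terms for which only an amplitude bound is known. Sarafraz, Proskurnikov, Tavazoei and Mohajerin Esfahani [1] model such a term by an unknown function of the whole state with oscillation at most $k_b$. For plants with box uncertainty, they synthesize a proportional-integral controller and an event-triggered emulation of it. Their certified continuous-time error is proportional to $k_b$.

Their synthesis problem [1, Problem 2.2], however, admits every causal controller and every precision, including zero. A static nonlinearity can be learned along a bounded trajectory, so it is not evident that any error has to remain. This leads to the following question.

> *When is the error caused by a bounded static nonlinearity unavoidable, and how fast can it be reduced by stronger actuation or faster sampling?*

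**Related literature on robust regulation.** Integral action tolerates perturbations that are small together with their derivatives [2]. For minimum-phase plants, almost disturbance decoupling [3] and adaptive or funnel control [4, 5] give arbitrary positive precision. Sliding modes give exact regulation when the uncertainty preserves the relative degree [6]. The nonlinearities of [1] need not preserve the relative degree or the zero dynamics.

The closest negative result is due to Bin, Astolfi and Marconi [7]. They exhibit a system, driven by an oscillating exosystem, for which no smooth finite-dimensional regulator keeps exact regulation under $C^0$-small perturbations. A related result for linear time-varying plants appears in [8]. Here the reference is constant and the structure of the controller is unrestricted.

**Related literature on the limits of feedback.** Guo and coauthors proved that no feedback stabilizes certain discrete-time or sampled systems whose unknown nonlinearity has a large Lipschitz constant [9, 10, 11]. We borrow their idea of defining the nonlinearity along the closed-loop trajectory. Lower bounds for all sampled controllers against time-dependent disturbances appear, for example, in [12]. Our adversary has less freedom: it must use one smooth bounded function against a controller that watches a bounded trajectory continuously.

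**Contributions.** All results concern square plants without a zero at the origin.

1. **Inherent error.** We construct nonlinearities for which a small error forces the state to stay near an unstable equilibrium that the input cannot influence. A bisection argument prevents the controller from staying there (Lemma 3.2, Propositions 3.3 and 3.4).
2. **Solvability.** We characterize the boxes that allow every positive precision. We also characterize exact regulation with bounded input, for single-input plants and for plants whose order exceeds twice the number of inputs (Theorem 3.8).
3. **Price of precision.** For known minimum-phase plants with $r\ge3$, or $r=2$ and a zero, we determine the best error at large input amplitude up to constant factors (Theorem 3.9).
4. **Sampled-time implementation.** For known single-input minimum-phase plants of order at least three, we do the same for small sampling periods. An event-triggered controller attains the optimal order (Theorem 4.1).

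The controllers use classical ingredients. The main novelty lies in the lower bounds and the resulting classification. Section 2 states the problem, Sections 3 and 4 treat continuous and sampled time, and Section 5 gives examples.

**Notation.** For a signal $f$, let $\|f\|_a$ be the essential upper limit of $\|f(t)\|$ as $t\to\infty$, and let $\operatorname{osc}(f)=\limsup_{t,t'\to\infty}\|f(t)-f(t')\|$. The class $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative. Unless stated otherwise, the positive constants $c,M$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on the linear part of the plant.

We fix a smooth cutoff $\theta(v)\in[0,1]$, equal to $1$ for $\|v\|\le2$ and to $0$ for $\|v\|\ge3$. We put $\operatorname{sat}(v)=\varsigma(\|v\|)v/\|v\|$, where $\varsigma\le3$ is smooth, nondecreasing, equal to the identity on $[0,2]$ and constant on $[3,\infty)$. Differential inequalities hold almost everywhere.

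## 2. Problem Statement

Consider
$$\dot x=Ax+Bu+k(x),\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. Given a target $y^{\rm d}$ and a precision $\varepsilon\ge0$, the goal is
$$\sup_{t\ge0}\|x(t)\|<\infty,\qquad \|y-y^{\rm d}\|_a\le\varepsilon.\tag{2}$$
Define
$$R(s)=\begin{bmatrix}A-sI&B\\C&0\end{bmatrix},\qquad G(s)=C(sI-A)^{-1}B.$$

**Assumption 2.1 (Uncertainty).**

(i) The matrix $C$ is known, and $(A,B)$ lies in a known element-wise box, possibly a single point.

(ii) Every plant in the box satisfies $\det R(0)\ne0$.

(iii) The function $k$ belongs to the class $\mathcal K$ of globally Lipschitz maps with $\|k(x)-k(x')\|\le k_b$ for all $x,x'$, where $k_b>0$. No bound on the Lipschitz constant is given.

Brouwer's theorem, applied to $(x,u)\mapsto R(0)^{-1}(-k(x),y^{\rm d})$, yields an equilibrium with output $y^{\rm d}$. Thus our systems satisfy [1, Assumption 2.1]. Since $\mathcal K$ is invariant under translations and addition of constants, we take $y^{\rm d}=0$ throughout.

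A *controller* is a causal map $y_{[0,t]}\mapsto u(t)$. A *state feedback* may use $x_{[0,t]}$ instead. We require only well-posedness: for each admissible plant and nonlinearity, every closed-loop solution on $[0,T]$ or $[0,T)$ extends to $[0,\infty)$. Solutions have locally integrable inputs, and (2) must hold for all solutions from all initial states.

**Problem 2.2.** Determine when a controller achieves (2) under Assumption 2.1:

(i) for each prescribed $\varepsilon>0$;

(ii) for $\varepsilon=0$, with $u$ bounded along each solution.

The bound on $u$ in (ii) is an addition to the formulation in [1]. It may depend on the plant, the nonlinearity and the solution.

The *zeros* are the roots of $\det R(s)$. A plant is *minimum phase* if all its zeros have negative real part. By the Hautus test, such a plant is stabilizable and detectable. The *relative degree* $r$ is the degree of the polynomial part of $G^{-1}$, so $r=1$ exactly when $CB$ is invertible. We call a minimum-phase plant

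- *direct* if $r=1$;
- *exceptional* if $r=2$ and it has no zeros;
- *obstructed* if $r\ge3$, or if $r=2$ and it has a zero.

Since $\det R=\det(A-sI)\det G$, there are at least $n-mr$ zeros. Exceptional plants therefore have $n\le2m$.

When $r=1$ or $m=1$, we use the standard normal form [5, 13]. There is a matrix $P$ such that $Cx,\dots,CA^{r-1}x$ and $\eta=Px$ are coordinates, and
$$PB=0,\qquad PA=ZP+LC,\tag{3}$$
where the eigenvalues of $Z$ are the zeros. Moreover, $CA^iB=0$ for $i<r-1$, and $CA^{r-1}B$ is invertible.

## 3. Continuous-Time Control

### 3.1. Coordinates that the input does not drive

**Lemma 3.1 (Coordinates).** *Let $\det R(0)\ne0$.*

*(i) For each zero $z$, (3) holds with some $P$ of full row rank and an invertible $Z$ satisfying $Z+Z^\top=2(\operatorname{Re}z)I$.*

*(ii) There are rows $p_i,\mu_i$ such that $\xi_i=p_ix$ satisfy*
$$\xi_1=\mu_0y,\qquad p_iB=0,\qquad\dot\xi_i=\xi_{i+1}-\mu_iy+p_ik\quad(1\le i<r).\tag{4}$$
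*If $r\ge2$, then $p_1,p_2$ are independent, and $p_1$ is independent of the rows of any $P$ from (i).*

*Proof.* Nonsingularity of $R(0)$ shows that $C$ has full row rank and that
$$pB=0,\quad pA\in\operatorname{row}C\quad\Longrightarrow\quad p=0.\tag{5}$$

(i) A left null vector of $R(z)$ gives $p\ne0$ with $pB=0$ and $pA=zp+\mu C$. If $z$ is real, take $P=p$ real. Otherwise take the two rows $\operatorname{Re}p$ and $\operatorname{Im}p$. If these were dependent, we could rescale $p$ to be real. Imaginary parts would then give $p\in\operatorname{row}C$, and hence $pA\in\operatorname{row}C$, contrary to (5). The matrix $Z$ represents multiplication by $z\ne0$.

(ii) Expand a row of $G^{-1}$ of degree $r$ at infinity as $\mu(s)=\sum_{i\ge0}\mu_is^{r-i}$, and write
$$p(s)=\mu(s)C(sI-A)^{-1}=\sum_{i\ge1}p_is^{r-i}.$$
Then $p(s)B$ is constant and $p(s)(sI-A)=\mu(s)C$. Comparing coefficients gives (4), with $p_1=\mu_0C\ne0$.

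Let $r\ge2$. If $p_2$ were a multiple of $p_1$, then $p_1$ would violate (5). If $p_1=\nu P$, then $\nu Z^{-1}P$ would violate (5). ∎

### 3.2. Inherent error

An unstable, locally uncontrollable mode does not by itself defeat an arbitrary controller, which might land exactly on its stable manifold. The next lemma excludes this.

**Lemma 3.2 (Escape).** *Let $q\ne0$ be a row with $qB=0$, and let $K$ be a closed set on which $\zeta=qx$ is bounded. Suppose that $k_0\in C_b^\infty$ and $\lambda>0$ satisfy*
$$q(Ax+k_0(x))=\lambda\zeta\tag{6}$$
*within a fixed positive distance of $K$. Let $\delta>0$, and let a state feedback be well posed for all $k\in C_b^\infty$ with $\sup\|k-k_0\|\le\delta$. Then, for one such $k$, some solution is outside $K$ at arbitrarily large times.*

*Proof.* Choose $\chi_0,\chi\in C_b^\infty$ with values in $[0,1]$ such that (6) holds on $\operatorname{supp}\chi_0$, $\chi=1$ on $K$, and $\chi_0=1$ on an open set $O$ containing $S=\operatorname{supp}\chi$.

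For small $a>0$, choose a smooth $g$ that vanishes on $I_0=[-a,a]$ and has the sign of its argument elsewhere. Require also $|g(s)|\le\lambda|s|$, with equality for $|s|\ge2a$. Fix $d$ with $qd=1$ and set
$$k^f(x)=k_0(x)+\big[\chi_0(x)(g(\zeta)-\lambda\zeta)+\chi(x)f(\zeta)\big]d.$$
This function is within $\delta$ of $k_0$ if $a$ and $\sup|f|$ are small. In $O$, for every input,
$$\dot\zeta=g(\zeta)+\chi(x)f(\zeta).$$

Call a pair $(f,I)$ *repelling* if:

- $I\subset I_0$ is a nondegenerate compact interval;
- $f=0$ on $I$, $f\le0$ to its left, and $f\ge0$ to its right;
- $g+f\ne0$ outside $I$.

For such a pair, $\operatorname{dist}(\zeta,I)$ is nondecreasing while $x\in O$.

Start with the repelling pair $(f_0,I_0)$, $f_0=0$, and any corresponding solution $x^0$. Given a repelling pair $(f_j,I_j)$ and a solution $x^j$ for $k^{f_j}$, let $\tau_j$ be the first time at which $x^j\in S$ and $\zeta\in I_j$.

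Suppose there is no such time. If $x^j$ eventually stayed in $K$, we would have $\dot\zeta=(g+f_j)(\zeta)$ with $\zeta\notin I_j$. This forces $|\zeta|\to\infty$, which is impossible in $K$. The lemma holds in this case.

Suppose now that $\tau_j<\infty$. The set
$$V=\{\zeta(t):t<\tau_j,\ x^j(t)\in S\}$$
is disjoint from $I_j$, and we claim that it is compact. It is empty if $\tau_j=0$. Otherwise $x^j\in O$ on some interval $[\tau',\tau_j]$ with $\tau'<\tau_j$. Monotonicity of the distance gives $\zeta\in I_j$ there, so $x^j\notin S$ on $[\tau',\tau_j)$. Thus $V$ is the image of a compact set of times.

Choose a bounded open interval $J\supset I_j$ disjoint from $V$, and a nondegenerate compact interval $I_{j+1}\subset I_j$ that misses $\zeta(\tau_j)$. Take a smooth $\beta_j$ that vanishes on $I_{j+1}$ and outside $J$, is negative on the left part of $J\setminus I_{j+1}$, and is positive on the right part. Scale it so that $\|\beta_j\|_{C^j}\le2^{-j}\delta'$, with $\delta'>0$ small.

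Put $f_{j+1}=f_j+\beta_j$. The pair $(f_{j+1},I_{j+1})$ is repelling, and the nonlinearity has not changed along $x^j$ on $[0,\tau_j)$. Hence $x^j|_{[0,\tau_j]}$ extends to a solution $x^{j+1}$ for $k^{f_{j+1}}$. Since $\zeta(\tau_j)\notin I_{j+1}$, this solution must leave $O$ between $\tau_j$ and $\tau_{j+1}$, if the latter is finite.

If the construction never stops, put $f=\sum_j\beta_j\in C_b^\infty$. The nested pieces form a solution for $k^f$ on $[0,\sup_j\tau_j)$. It alternates infinitely often between the disjoint closed sets $S$ and $\mathbb R^n\setminus O$. If $\sup_j\tau_j$ were finite, it would have no continuous extension, contrary to well-posedness. So it leaves $O\supset K$ at arbitrarily large times. ∎

It remains to design $k_0$ so that a small error forces the state into $K$.

Dividing $x,u,y$ by a positive number divides $k_b$ by that number. We may therefore give $k_b$ any value that depends only on the plant. Each $k_0$ below is bounded by a plant constant $M_0$, and we call $k_b=2(M_0+1)$ the *normalized* value. For $\delta\le1$, the functions in Lemma 3.2 then satisfy $\sup\|k\|\le k_b/2$ and belong to $\mathcal K$.

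**Proposition 3.3 (Non-minimum-phase plants).** *If the plant is not minimum phase, no state feedback achieves (2) for all $k\in\mathcal K\cap C_b^\infty$ with $\varepsilon<ck_b$.*

*Proof.* Normalize $k_b$. Take $P$ from Lemma 3.1 for a zero with $\operatorname{Re}z\ge0$, put $\eta=Px$, and choose $k_0$ with
$$Pk_0=\operatorname{sat}(\eta)-\theta(\eta)Z\eta-\theta(y)Ly.$$
For $\|y\|\le2$,
$$\dot\eta=(1-\theta(\eta))Z\eta+\operatorname{sat}(\eta)+P(k-k_0).$$
Lemma 3.2 applies to $K=\{\|\eta\|\le1,\ \|y\|\le1\}$, with $q$ the first row of $P$ and $\lambda=1$.

For small $\delta$, we have $\frac d{dt}\|\eta\|\ge\frac12$ whenever $\|\eta\|\ge1$ and $\|y\|\le1$. Thus a bounded solution with $\|y\|_a<1$ eventually stays in $K$. The solution from Lemma 3.2 is therefore unbounded or has $\|y\|_a\ge1$. ∎

For obstructed plants, the nonlinearity must first create the instability.

**Proposition 3.4 (Obstructed plants).** *Let the plant be obstructed and $k_b$ normalized. For every state feedback and every $\ell\ge1$, there are $k\in C_b^\infty$ with $\sup\|k\|\le k_b/2$ and a solution such that, for all $\Lambda\ge1$,*
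$$\|u\|_a\le\Lambda\ell^{r-1}\quad\Longrightarrow\quad\|y\|_a\ge c_\Lambda/\ell.$$
*Here $c_\Lambda>0$ depends only on the plant and $\Lambda$.*

*Proof.* We construct $k_0$, $K$ and $\delta$, independently of $\Lambda$, to which Lemma 3.2 applies. It then suffices to show that every solution with
$$\|u\|_a\le\Lambda\ell^{r-1},\qquad\|y\|_a<\epsilon/\ell$$
eventually stays in $K$, provided $\epsilon\le1$ is small in terms of the plant and $\Lambda$.

*Step 1: a priori bounds.* If $\dot a=b+d$, integration over $[t,t+T]$ and optimization over $T$ give Landau's inequality
$$\|b\|_a\le\|d\|_a+2\sqrt{\|a\|_a\|\dot b\|_a}.\tag{7}$$
Choose $H$ with $A-HC$ Hurwitz. The identity
$$\dot x=(A-HC)x+Hy+Bu+k\tag{8}$$
shows that $x$ is bounded and that $\|\dot x\|_a\lesssim_\Lambda\ell^{r-1}$.

Put $X_i=\|\xi_i\|_a$ for $i\le r$ and $X_{r+1}=\|\dot\xi_r\|_a$. Let $D\ge1$ be a plant constant bounding every $\|p_ik-\mu_iy\|_a$, $i<r$. By (4) and (7),
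$$X_{i+1}\le D+2\sqrt{X_i(X_{i+2}+D)}\qquad(1\le i<r).$$
Thus $Y_i=\max\{D,\ell^{2-i}X_i\}$ satisfies $Y_{i+1}\le4\sqrt{Y_iY_{i+2}}$, so the sequence $\log Y_i+i^2\log4$ is convex. Since $Y_1,Y_{r+1}\lesssim_\Lambda1$, we obtain
$$X_i\lesssim_\Lambda\ell^{i-2}\qquad(1\le i\le r+1).\tag{9}$$

Each construction below has a function $\varphi$ of the state such that, eventually,
$$\dot\xi_1=\varphi+O(\delta+\epsilon),\qquad\text{and}\qquad\|\dot\varphi\|_a\lesssim_\Lambda\ell.\tag{10}$$
As $X_1\lesssim\epsilon/\ell$, inequality (7) gives $\|\varphi\|_a\le M\delta+M_\Lambda\sqrt\epsilon$. For small $\delta$ and $\epsilon$, we therefore have $|\varphi|\le1/8$ eventually.

*Step 2: the case $r\ge3$.* Put $\omega=\ell\xi_1+\mu_1y+\mu_2y/\ell$, and choose $k_0$, bounded independently of $\ell$, with
$$p_1k_0=\operatorname{sat}(\omega)-\operatorname{sat}(\xi_3/\ell),\qquad p_2k_0=0.$$
Let $\zeta=\ell\xi_1+\xi_2$. Where both saturations are linear, (4) with $k=k_0$ gives $\dot\zeta=\ell\zeta$. So Lemma 3.2 applies to
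$$K=\{|\omega|\le1,\ |\xi_3|\le\ell,\ |\zeta|\le1\}.$$
By (4) and (9), the function $\varphi=\xi_2-\operatorname{sat}(\xi_3/\ell)$ satisfies (10).

Eventually $|\varphi|\le1/8$ and $|\dot\xi_2-\xi_3|\le1/16$. From then on, $\xi_2\ge1/4$ implies $\xi_3\ge\ell/8$ and $\dot\xi_2\ge1/16$, which would make $\xi_2$ unbounded. The case $\xi_2\le-1/4$ is symmetric. Hence $|\xi_2|<1/4$ and $|\xi_3|\le3\ell/8$. Since $\omega$ and $\ell\xi_1$ are $O(\epsilon)$, the state stays in $K$.

*Step 3: the case $r=2$ with a zero $z$.* We make the zero-output dynamics resemble the singular limit of the van der Pol oscillator. Let $\eta=Px$ be as in Lemma 3.1(i), with first entry $\zeta$. Put $\gamma=\min\{1,-\operatorname{Re}z\}$, $\rho=14/\gamma$, and
$$F(\eta)=(1-\theta(\eta/\rho))Z\eta-\theta(\eta/\rho)\eta,\qquad\varphi=\xi_2-2\operatorname{sat}(\xi_2)+\theta(\eta/\rho)\zeta.$$
By Lemma 3.1(ii), we can choose $k_0\in C_b^\infty$ with $p_1k_0=\varphi-\xi_2$ and
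$$Pk_0=F(\eta)-Z\eta-\theta(y)Ly+2\big(\operatorname{sat}(\xi_2)+\operatorname{sat}(\varphi)\big)e_1.$$
In the region $\|\eta\|\le2\rho$, $\|y\|\le2$, $|\varphi|\le2$, substitution gives
$$\dot\zeta=\xi_2+\varphi+e_1^\top P(k-k_0),\qquad\text{with }\ \xi_2+\varphi=\zeta\ \text{ if }|\xi_2|\le2.\tag{11}$$
So Lemma 3.2 applies to
$$K=\{\|\eta\|\le\rho,\ \|y\|\le1,\ |\varphi|\le1,\ |\xi_2|\le1\}.$$
Condition (10) follows from (4) and $\|\dot x\|_a\lesssim_\Lambda\ell$. Since $\eta^\top F(\eta)\le-\gamma\|\eta\|^2$, we have $\|\eta\|_a\le13/\gamma<\rho$. Thus, eventually, (11) holds with $|\varphi|\le1/8$ and $|\dot\zeta-\xi_2|\le1/4$.

Suppose that $\xi_2\ge1$ at such a late time. If $\xi_2$ later reached $1/2$, there would be a time interval on which it passes from $1$ to $1/2$ while staying between these values. By (11), $\zeta$ would pass from at least $7/8$ to at most $5/8$, although $\dot\zeta\ge1/4$ on that interval. Hence $\xi_2>1/2$ forever, and then $\zeta$ is unbounded, a contradiction. The case $\xi_2\le-1$ is symmetric. So the state stays in $K$. ∎

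### 3.3. Controllers

The first construction is a quantitative form of almost disturbance decoupling [3].

**Lemma 3.5 (High gain).** *For a minimum-phase plant and $\ell\ge1$, there is a stabilizing linear time-invariant controller whose $L_\infty$ gains from $k$ to $y$ and from $k$ to $u$ are $O(1/\ell)$ and $O(\ell^{r-1})$. Its static gain from $k$ to $y$ is zero.*

*Proof.* Choose $F,H$ with $A+BF$ and $A-HC$ Hurwitz, and set
$$\dot{\hat x}=A\hat x+Bu+H\nu,\qquad\nu=y-C\hat x,\qquad u=F\hat x+v.$$
Up to decaying terms, $\nu=C(sI-A+HC)^{-1}k$ and $y=G_Fv+w$, where
$$G_F=C(sI-A-BF)^{-1}B,\qquad w=\big(I+C(sI-A-BF)^{-1}H\big)\nu.$$
Thus $w=Wk$ with $W$ stable and strictly proper.

The inverse $G_F^{-1}=(I-F(sI-A)^{-1}B)G^{-1}$ has degree $r$. Its poles are zeros of the plant, because state feedback does not change $\det R$. Hence
$$v=-(1+s/\ell)^{-r}G_F^{-1}w$$
is a stable proper filter of $\nu$, and the closed loop is a cascade of stable systems. We obtain
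$$y=\ell^{-1}\sum_{i=1}^r(1+s/\ell)^{-i}\,sW(s)\,k,$$
which proves both claims about $y$. Finally, $G_F^{-1}W$ has degree at most $r-1$, and $s^i(1+s/\ell)^{-r}$ has gain at most $(2\ell)^i$ for $0\le i\le r$. This bounds $v$, and hence $u$. ∎

Unknown matrices are handled by a dense search in the manner of Mårtensson [14].

**Lemma 3.6 (Switching).** *Let $\varepsilon\ge0$. Consider a set of minimum-phase plants and countably many controllers that can be started at any time $\tau$, are well posed with these plants, and produce continuous inputs. Suppose that, for each plant and each $k\in\mathcal K$, one of them guarantees*
$$\sup_{t\ge\tau}\|u(t)\|+\int_\tau^\infty(\|y\|-\varepsilon)_+\,dt\le M'(1+\|x(\tau)\|),\tag{12}$$
*with $M'$ independent of $\tau$ and $x(\tau)$. Then a single controller achieves (2), with bounded input, for all these plants and all $k\in\mathcal K$.*

*Proof.* List the controllers so that each occurs infinitely often. Start the $j$th at time $\tau_j$. Replace it by the next one at the first $t\ge\tau_j+1$ at which the left side of (12), computed on $[\tau_j,t]$, is at least
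$$je^{j\tau_j}\Big(1+\int_0^{\tau_j}\|u\|\,dt\Big).$$
By variation of constants, this threshold exceeds $M'(1+\|x(\tau_j)\|)$ for all large $j$. Hence some stage lasts forever.

Then $u$ is bounded and $(\|y\|-\varepsilon)_+$ is integrable. In particular, $y$ is the sum of a bounded and an integrable function, so $x$ is bounded by (8). Thus $\dot y$ is bounded, and Barbalat's lemma gives (2). ∎

The next controller is a smoothed sliding-mode law, which is standard for direct plants. In the second case below, $\dot y$ may be a non-monotone function of the unmeasured state. The proof uses that any function of one variable has a potential.

**Proposition 3.7 (Exact regulation).** *Let the plant be direct and put $\sigma=y$, or let $m=1$, $n=r=2$ and put $\sigma=y+\dot y$. Let $\Gamma$ satisfy $v^\top CA^{r-1}B\Gamma v\ge\|v\|^2$ for all $v$. For each $k\in\mathcal K$ and all sufficiently large $N$, the controller*
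$$u=-N\Gamma\Big(\sigma+\frac{\sigma}{\|\sigma\|+w}\Big),\qquad w(t)=e^{\tau-t},\tag{13}$$
*satisfies (12) with $\varepsilon=0$.*

*Proof.* In both cases $\sigma$ is a Lipschitz function of the state, so the loop is well posed for all $N,\Gamma$. In the second case $y$ is continuously differentiable, so its past determines $\dot y(t)$ for $t>0$. In this proof, the constants $c,M$ may also depend on $k$ and $\Gamma$, but not on $N$, $\tau$ or $x(\tau)$.

*Direct plants.* Use the normal form in a basis with $Z+Z^\top\prec0$. Then
$$\begin{aligned}\tfrac d{dt}\|\eta\|&\le-c\|\eta\|+M(1+\|y\|),\\ \tfrac d{dt}\|y\|&\le M(1+\|y\|+\|\eta\|)-N\|y\|-\frac{N\|y\|}{\|y\|+w}.\end{aligned}$$
For large $N$, the Lyapunov function $\|y\|+(2M/c)\|\eta\|$ gives, with new constants,
$$\|x(t)\|\le M\big(1+\|x(\tau)\|e^{-c(t-\tau)}\big).\tag{14}$$
Put $V=(\|y\|-w)_+$. Where $V>0$, the fraction above is at least $N/2$. Hence, for large $N$,
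$$\dot V\le-NV+M\|x(\tau)\|e^{-c(t-\tau)}.$$
Integrating this and using (14) proves (12).

*The case $n=r=2$.* With $\xi=CAx$ and $b=CAB$, the plant is
$$\dot y=\xi+k_1(y,\xi),\qquad\dot\xi=a_1y+a_2\xi+bu+k_2(y,\xi).$$
Let $\kappa=\sup|k_1|$ and $S=(|y+\xi|-\kappa)_+$. Where $S>0$, the function $\sigma=y+\xi+k_1$ has the sign of $y+\xi$, and $|\sigma|\ge S$. Therefore
$$\tfrac d{dt}|y|\le-|y|+|\sigma|\le-|y|+S+2\kappa,\qquad\dot S\le M(1+|y|+S)-NS.$$
As before, (14) follows for large $N$. After a delay of at most $M(1+\|x(\tau)\|)$, we thus have $|y|,|\xi|\le D$, with $D$ independent of $N$. By (14), the integral of $|y|$ over this delay is at most $M(1+\|x(\tau)\|)$.

Define the Lur'e-type potential $\Psi(y,\xi)=\int_0^\xi\sigma(y,s)\,ds$, and let $\nu$ be $D$ times the Lipschitz constant of $\sigma$. Since $\sigma^2/(|\sigma|+w)\ge|\sigma|-w$, after the delay we have
$$\dot\Psi\le\sigma\dot\xi+\nu|\dot y|\le(M-N)|\sigma|+Nw+\nu(|\sigma|+|y|).$$
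For $N\ge M+2\nu+1$, it follows that
$$\tfrac d{dt}\big(\Psi+(\nu+1)|y|\big)\le-|y|+Nw.$$
The function being differentiated is bounded on $|y|,|\xi|\le D$. Integration proves (12). ∎

### 3.4. Solvability and the price of precision

**Theorem 3.8 (Solvability).** *Let Assumption 2.1 hold.*

*(i) Problem 2.2(i) is solvable if and only if every plant in the box is minimum phase.*

*(ii) Problem 2.2(ii) is solvable if every plant in the box is direct. It is unsolvable if one of them is obstructed or not minimum phase. In particular, for $n>2m$ it is solvable if and only if every plant is minimum phase with $\det CB\ne0$.*

*(iii) For $m=1$ and $n\le2$, Problem 2.2(ii) is solvable if and only if every plant in the box is minimum phase.*

*The negative statements remain true for state feedback, known $(A,B)$ and $k\in C_b^\infty$.*

*Proof.* The negative statements follow from Proposition 3.3 and from Proposition 3.4 with $\ell=1$ and $\Lambda=\max\{1,\|u\|_a\}$.

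For sufficiency in (i), fix a plant, $k$ and $\varepsilon>0$. Lemma 3.5 gives a stabilizing controller whose gain from $k$ to $y$, multiplied by $\sup\|k\|$, is less than $\varepsilon$. This persists under small changes of its coefficients. Hence some linear controller with rational coefficients, started from rest, satisfies (12). Apply Lemma 3.6 to the family of all rational linear controllers.

For sufficiency in (ii), apply Lemma 3.6 to (13) with rational $\Gamma$ and integer $N$. The last sentence of (ii) follows because no plant with $n>2m$ is exceptional.

In (iii), every plant is covered by one case of Proposition 3.7. Apply $u=0$ on $[0,1)$ and $u=1$ on $[1,2)$. The jump of $\dot y$ at $t=1$ equals $CB$, which identifies the case. Then start the search of Lemma 3.6 with the corresponding $\sigma$. ∎

Part (iii) uses that $k$ is static. If $\dot y=\xi+d(t)$ with a square wave $d$, and $\dot\xi$ is bounded, then $y$ cannot converge.

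**Theorem 3.9 (Price of precision).** *For a known obstructed plant, let $E(U)$ be the infimum of the $\varepsilon$ for which some controller ensures (2) and $\operatorname{osc}(u)\le U$ for all $k\in\mathcal K$. For $U\ge Mk_b$,*
$$c\,k_b\Big(\frac{k_b}U\Big)^{1/(r-1)}\le E(U)\le M\,k_b\Big(\frac{k_b}U\Big)^{1/(r-1)}.$$
*The lower bound also holds for state feedback. The upper bound is attained by linear time-invariant output feedback.*

*Proof.* Split $k$ into $k(0)$ and $k-k(0)$. Lemma 3.5 gives $\|y\|_a\lesssim k_b/\ell$ and $\operatorname{osc}(u)\lesssim k_b\ell^{r-1}$. Taking $\ell=(cU/k_b)^{1/(r-1)}$ proves the upper bound.

For the lower bound, normalize $k_b$ and take the solution from Proposition 3.4 with $\ell=(U/k_b)^{1/(r-1)}$. We may assume $\|y\|_a\le1$. Since $x$ is bounded, averages over $[T,2T]$ satisfy
$$R(0)(\bar x,\bar u)=(-\bar k+o(1),\ \bar y)\qquad(T\to\infty).$$
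Thus $\|\bar u\|\lesssim1$ for large $T$, and $\|u\|_a\le U+M\lesssim\ell^{r-1}$. Proposition 3.4 gives $\|y\|_a\ge c/\ell$. ∎

**Remark 3.10 (Scope of the lower bounds).** In Lemma 3.2, only the term $\chi fd$ depends on the controller, and it can be made arbitrarily small in any fixed $C^j$ norm. So the impossibility in Theorem 3.8 persists even if $k$ is known to any prescribed positive accuracy in such a norm.

The nonlinearities have small amplitude, but not small slope. In Theorems 3.9 and 4.1, the slope may grow with $U$ or with the sampling rate. The bounds concern the upper limit in (2) and do not exclude that large errors become rare.

## 4. Aperiodic Event-Triggered Control

As in [1], let a scheduler prescribe instants $0=t_0<t_1<\cdots$ tending to infinity. The input must now be constant on each interval $[t_s,t_{s+1})$.

**Theorem 4.1 (Price of sampling).** *For a known minimum-phase plant with $m=1$ and $n\ge3$, there are $h_0,c,M>0$ such that the following holds for $0<h\le h_0$.*

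*(i) If $t_{s+1}-t_s\le h$ for all $s$, an event-triggered controller that reads only the samples $y(t_s)$ achieves (2) with $\varepsilon=Mk_bh$ for all $k\in\mathcal K$.*

*(ii) If $t_{s+1}-t_s\ge h$ for all $s$, no controller achieves (2) with $\varepsilon<ck_bh$ for all $k\in\mathcal K$, even if it measures the state continuously.*

*Proof.* Use the normal form, with $\xi_i=CA^{i-1}x$ and $b=CA^{r-1}B$.

(i) Take an observer-based stabilizer of $s^{-r-1}$ and follow it by an integrator. This gives a stabilizer $(A_c,B_c,C_c)$ of $s^{-r}$ and a vector $w^0$ with $A_cw^0=0$ and $C_cw^0=1$. Put $\ell=a/h$, with a small constant $a$, and use
$$\dot w=\ell\big(A_cw+B_cy(t_s)\big),\qquad u=\ell^rb^{-1}C_cw(t_j),\qquad t\in[t_s,t_{s+1}).$$
Here $t_j$ is the latest update. Updates occur at $t_0$ and whenever $\|w(t_s)-w(t_j)\|\ge k_bh$, which is an absolute-threshold rule.

Since $R(0)$ is invertible and $w^0$ exists, the loop with the constant nonlinearity $k(0)$ has an equilibrium with $y=0$. After subtracting it, we may assume $\|k\|\le k_b$. For $\ell\ge1$, the vector $v=(\xi_1,\xi_2/\ell,\dots,\xi_r/\ell^{r-1},w)$ satisfies $\dot v=\ell\mathcal Av+d$, with a fixed Hurwitz matrix $\mathcal A$ and
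$$\|d\|\lesssim k_b+\|v\|+\|\eta\|+\ell\|v(t)-v(t_s)\|.$$
Let $V,D$ be the suprema of $\|v\|,\|d\|$ on $[0,T]$. Up to initial-state terms independent of $T$,
$$V\lesssim D/\ell,\qquad\sup_{[0,T]}\|\eta\|\lesssim V+k_b,\qquad\|v(t)-v(t_s)\|\lesssim h(\ell V+D).$$
Hence $D\lesssim k_b+(a+1/\ell)D$, up to such terms. Choosing first $a$ and then $h_0$ small proves boundedness. The same inequalities hold for upper limits without the initial-state terms. They give $\|y\|_a\lesssim k_b/\ell\lesssim k_bh$.

(ii) Normalize $k_b$, take $h_0<1$, and suppose that (2) holds with $\varepsilon\le h$. We first show that $\sup\|k\|\le k_b/2$ implies
$$\|u\|_a\lesssim h^{1-r}.\tag{15}$$
By (3), $\|\eta\|_a\lesssim1$. Inside any late holding interval, take a smooth bump $\psi$ with $\int\psi=1$ and $\int|\psi^{(j)}|\lesssim h^{-j}$ for $j\le r$. We have $|\xi_1|\le2h$ and $\dot\xi_i=\xi_{i+1}+O(1)$ for $i<r$. Integration by parts and induction on $i$ give
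$$\Big|\int\psi^{(j)}\xi_i\Big|\lesssim h^{2-i-j}\qquad(i\le r,\ i+j\le r+1).$$
Integrating the equation for $\dot\xi_r$ against $\psi$ proves (15).

If $r\ge2$, the plant is obstructed because $n\ge3$. Proposition 3.4 with $\ell=1/h$ then finishes the proof.

Let $r=1$. The zero dynamics have dimension at least two, so they have a two-dimensional left-invariant subspace. Thus (3) holds with some $P$ of rank two and, in a suitable basis, $Z+Z^\top\prec0$. Write $\eta=Px\in\mathbb R^2$. By radial interpolation, choose a smooth planar field $F$ such that:

- $F(\eta)=\eta$ for $\|\eta\|\le2$, and $F(\eta)=Z\eta$ for large $\|\eta\|$;
- $\eta^\top F(\eta)$ is positive for $0<\|\eta\|<5$ and negative for $\|\eta\|>5$;
- its angular velocity is $1$ for $3\le\|\eta\|\le7$.

Put $N=\lceil8\pi/h\rceil$. Since $CB\ne0$ and $PB=0$, we can prescribe $Pk_0$ and $Ck_0$ independently. Set
$$Pk_0=F(\eta)-Z\eta-\theta(y)Ly.$$
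Let $Ck_0$ be a smooth compactly supported function of $\eta$, bounded by $1$, that equals $\sin(N\arg\eta)$ for $3\le\|\eta\|\le7$.

Apply Lemma 3.2 to $K=\{\|\eta\|\le1,\ |y|\le1\}$, with a small $\delta$ independent of $h$. The resulting solution eventually has $|y|<1$, so it has $\|\eta\|>1$ at some later time. It therefore ends in the annulus $4\le\|\eta\|\le6$, with angular velocity in $[1/2,2]$.

Each late window $[t_s,t_s+h)$ then contains two intervals of length $1/N$ on which $Ck_0\ge1/2$ and $Ck_0\le-1/2$, respectively. By (8) and (15), $\|\dot x\|_a\lesssim1$. Since $u$ is constant on the window, $\dot y-Ck_0$ stays within $O(h+\delta)\le1/4$ of a constant there. On one of the two intervals, $\dot y$ therefore has a fixed sign and modulus at least $1/4$. Hence $\|y\|_a\ge1/(8N)\ge ch$. ∎

## 5. Examples

**Example 1 (Stable lags).** Take minimal realizations of the following transfer functions.

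| $G(s)$ | Exact regulation with bounded input | Order of $E(U)$ |
|---|---|---|
| $(s+1)^{-2}$ | possible for every $k_b$ | not covered by Theorem 3.9 |
| $(s+2)(s+1)^{-3}$ | impossible for every $k_b>0$ | $k_b^2/U$ |
| $(s+1)^{-3}$ | impossible for every $k_b>0$ | $k_b^{3/2}/U^{1/2}$ |

**Example 2 (The benchmark of [1]).** Here $n=4$, $m=2$, $y=(x_1+x_3-x_4,\ x_2)$, and each entry of $A$ and $B$ is uncertain by $0.1$. Throughout the box,
$$CB=\begin{bmatrix}0\pm0.3&-3.15\pm0.3\\5.68\pm0.1&0\pm0.1\end{bmatrix}$$
is invertible. The kernel of $C$ has basis $e_1-e_3$, $e_3+e_4$, with coordinates $x_1,x_4$. Up to $0.2$ per entry, the images of these vectors under $A$ are
$$(-5.31,\,-0.58,\,7.72,\,-1.29),\qquad(1.03,\,0.67,\,-0.76,\,-0.76).$$
For either image $a$, the solution of $C(a+Bu)=0$ satisfies
$$2.85|u_2|\le4.3+0.3|u_1|,\qquad5.58|u_1|\le0.87+0.1|u_2|.$$
Hence $|u_1|\le0.19$ and $|u_2|\le1.53$, so the first and fourth entries of $Bu$ have modulus below $0.4$. The matrix of the zero dynamics is therefore within $0.6$, entry by entry, of
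$$\begin{bmatrix}-5.31&1.03\\-1.29&-0.76\end{bmatrix}.$$
Its sign pattern is fixed, so its trace is negative and its determinant is positive. Every plant in the box is thus direct. By Theorem 3.8, one continuous-time controller achieves zero asymptotic error on this benchmark for every bounded Lipschitz nonlinearity, whereas the error certified in [1] grows linearly with $k_b$.

## 6. Conclusion

A smooth static nonlinearity of arbitrarily small amplitude can prevent exact regulation with bounded input, whatever the controller learns. Under Assumption 2.1, we identified exactly when this happens for single-input plants and for plants with $n>2m$. For known obstructed plants, no controller improves on linear high gain by more than a constant factor at large input amplitude.

Two cases are not settled here: exact regulation for boxes that contain exceptional plants with $m\ge2$ (and no obstructed or non-minimum-phase plant), and exact regulation of obstructed plants when unbounded inputs are allowed.
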